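# A cavity approach to the inverse Ising problem with almost all spins hidden

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inverse Ising problem when most spins are never observed. The data are independent equilibrium configurations of a fixed set of $N^\delta$ spins of an $N$-spin Sherrington–Kirkpatrick model, where $0<\delta\le 1/2$ may be arbitrarily small. We prove that, throughout the paramagnetic phase, the whole coupling matrix can be reconstructed in polynomial time with vanishing relative error, up to relabelling and flipping hidden spins. This includes the couplings between two hidden spins. The algorithm uses $N^{2/\delta+6}$ observations, whereas with $N^{2/\delta-2}$ observations no estimator is asymptotically better than the zero matrix. The proof rests on a cavity argument which expresses the spin cumulants of every order as sums of tree diagrams. Two of these diagrams can be extracted from the data. They give the correlation matrix of the hidden spins, to which the mean field estimator is then applied.

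## 1. Introduction

Ising models are fitted to neural recordings and other biological data in the hope that the inferred couplings describe the underlying network [1]. When every spin is observed, much is known about this inverse problem for dense random networks. Bachschmid-Romano and Opper [2] and Berg [3] computed learning curves by the replica method and found that a quadratic cost function is optimal among local ones in the paramagnetic phase. According to [2], the mean field estimator [4], which inverts the correlation matrix, is asymptotically just as good. There are also rigorous polynomial time guarantees for the fully observed Sherrington–Kirkpatrick (SK) model [5]. Many experiments, however, record only a small part of the network.

Learning with hidden spins goes back to the Boltzmann machine [6], and later work has followed two lines. One develops approximate algorithms, such as mean field methods for kinetic models [7]. The other proves guarantees under structural assumptions: locally tree-like graphs with correlation decay [8], ferromagnets of bounded degree [9], or restricted Boltzmann machines with $\ell_1$-bounded weights [10]. Some assumption is needed. In the worst case the couplings are not identifiable, and even learning the law of the visible spins is as hard as learning sparse parities with noise [9]. None of these guarantees covers a dense, frustrated network of hidden spins.

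We take the typical-case viewpoint of [2]. The analysis there rests on Gaussian cavity fields, and at the Gaussian level the problem with hidden spins has no solution. Hidden Gaussian variables only shift the visible pair couplings, and rotating them has no observable effect. We will show that the small corrections to the Gaussian picture determine the entire hidden network, and that the network can be computed from them in polynomial time. We also find the exponent of the required number of observations up to an additive constant. To our knowledge, this is the first efficient reconstruction of a densely coupled hidden network from equilibrium data.

Section 2 introduces the statistics that we use, and Section 3 states the results. Sections 4 and 5 apply the cavity method to express these statistics by tree diagrams. Sections 6 and 7 isolate one diagram and decompose it into the contributions of single spins. Section 8 bounds the reconstruction error, Section 9 proves the lower bound, and Section 10 gives an outlook. Three technical proofs are in the appendices.

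## 2. Ising models with hidden spins

Consider $N$ spins $\sigma_i=\pm1$ with distribution
$$P(\sigma|J)=Z^{-1}\exp\Big[\sum_{i<j}J_{ij}\sigma_i\sigma_j\Big],\tag{1}$$
where $J$ is symmetric with zero diagonal and includes the inverse temperature. The data are $M$ independent configurations from (1), restricted to a fixed set $\mathcal V$ of visible spins. Permuting the hidden spins, or reversing the signs of all couplings of one hidden spin, does not change the law of the data. We can therefore only ask for $J$ up to these symmetries.

For a set $S$ of $k\ge3$ visible spins, the effective $k$-spin interaction is
$$\Theta_S=2^{-k}\sum_{s\in\{\pm1\}^k}s_1\cdots s_k\,\ln P(\sigma_S=s\,|J).\tag{2}$$
Such interactions are discussed for restricted Boltzmann machines in [11, 12]. Replacing probabilities by empirical frequencies gives an estimate $\hat\Theta_S$.

Let $F^S(h)$ be the log partition function of the system with $S$ removed, in an external field $h$. Let $g_a$ be the vector of couplings between the $a$-th spin of $S$ and that system. The couplings inside $S$ cancel in (2), so
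$$\Theta_S=2^{-k}\sum_s s_1\cdots s_k\,F^S(s_1g_1+\dots+s_kg_k).\tag{3}$$
The spins of $S$ thus act as weak probes of the $k$-th derivative of $F^S$, which is the $k$-th cumulant tensor of all the other spins.

## 3. Teacher–student scenario and main results

The teacher is the SK model. The $J_{ij}$, $i<j$, are independent centred Gaussians of variance $v=\beta^2/N$, with $0<\beta<1$ fixed. We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor. The reconstruction error of a student $\hat J$ is
$$\varepsilon=\frac1{\beta^2N}\,\mathbb E\min_\Pi\|\Pi\hat J\Pi^\top-J\|^2,\tag{4}$$
where $\Pi$ ranges over signed permutation matrices and $\mathbb E$ averages over the teacher, the data and any randomness in the student. The student $\hat J=0$ has $\varepsilon=1-1/N$.

**Theorem 1.** *Let $0<\beta<1$, $0<\delta\le1/2$ and $|\mathcal V|\ge N^\delta$. There are $c>0$ and a randomised algorithm with the following property for all large $N$. Given $\beta,\delta,N$ and $M=\lceil N^{2/\delta+6}\rceil$ observations, it uses $N^{2/\delta+O(1)}$ arithmetic operations. It returns an $N\times N$ matrix $\hat J$, and an index $\hat\pi(i)$ and a sign $\hat s_i$ for every $i\in\mathcal V$. For some random permutation $\pi$ and random signs $s_i$,*
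$$\begin{aligned}
\mathbb E\big(s_is_j\hat J_{\pi(i)\pi(j)}-J_{ij}\big)^2&\le N^{-1-c}&&\text{for all }i\ne j,\\
\mathbb P\big[(\hat\pi(i),\hat s_i)\ne(\pi(i),s_i)\big]&\le N^{-c}&&\text{for all }i\in\mathcal V.
\end{aligned}\tag{5}$$

In particular $\varepsilon\to0$. The first bound holds for each pair, whether it contains two, one or no hidden spins. The second says that the student also locates the visible spins in the reconstructed network.

**Theorem 2.** *Let $0<\beta<1$, $0<\delta\le1/2$, $|\mathcal V|\le N^\delta$ and $M\le N^{2/\delta-2}$. Then every estimator, whatever its running time, has $\varepsilon\ge1-o(1)$.*

Hence polynomially many observations suffice if and only if the number of visible spins is at least a fixed power of $N$.

**Conventions.** Constants $C$ do not depend on $N$, and exponents $c>0$ depend only on $\delta$. Both may change from line to line. We write $X\prec a$ if $\|X\|_{L^q}\le C_{q,\epsilon}N^\epsilon a$ for all $q<\infty$ and $\epsilon>0$. This relation is stable under products, and under averages and maxima of polynomially many uniformly bounded terms. For tensors, we write $X\approx Y$ if $\|X-Y\|\le N^{1/2-c}$ with probability at least $1-N^{-c}$.

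We use two standard facts. First, $\|f(X)-f(Y)\|\le\mathrm{Lip}(f)\|X-Y\|$ for symmetric matrices $X,Y$.

Second, let $g$ have independent centred Gaussian coordinates of variance $t$, and let $f(g)$ be smooth and tensor valued. Let $f_{>d}$ be the part of its Hermite expansion of degree greater than $d$. The operator $\mathcal L=g\cdot\nabla-t\Delta$ multiplies the part of degree $d$ by $d$. For $1<q<\infty$,
$$\|f_{>d}\|_{L^q}\le C\,t^{(d+1)/2}\|\nabla^{d+1}f\|_{L^q},\qquad
\|\mathcal Lf_{>1}\|_{L^q}\le C\,t\,\|\nabla^2f\|_{L^q},\tag{6}$$
with $C$ depending only on $q$ and $d$. These are the iterated Gaussian Poincaré inequality and Meyer's inequality [13, Section 1.5].

## 4. Cavity approach I: TAP equations and cumulants

We need a class of systems that is closed under removing or fixing a spin. Call a system *admissible* if, for some constant $K$:

- it has $N'$ spins, with $N-K\sqrt N\le N'\le N$;
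- its couplings are independent centred Gaussians of variance $v$;
- it has independent centred Gaussian fields $h_l$ of a common variance $t\in[0,KN^{-1/2}]$, independent of the couplings.

All bounds are uniform for fixed $K$. Let $F(h)$ be the log partition function, $m=\nabla F$ the magnetisations and $y_l=\operatorname{artanh}m_l$. Derivatives are taken in $h$ and evaluated at the random field.

Put $\lambda=1+\beta^2$. The event $\Omega=\{\|J\|_{\rm op}\le\beta+\lambda/2\}$ fails with exponentially small probability, because $\beta+\lambda/2>2\beta$. Let $\varrho(x)=1/(\lambda-x)$ for $|x|\le\beta+\lambda/2$, extended continuously by constants, and set $R=\varrho(J)$. Then $\|R\|_{\rm op}\le C$. On $\Omega$ we have $R=(\lambda-J)^{-1}\succeq I/4$.

For weak fields the TAP equations [14] read $y\simeq h+Jm-\beta^2m$. With $\varphi(y)=\tanh y-y$, applied coordinatewise, they take the form
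$$\bar m=Rh+R\varphi(\bar y),\qquad \bar y=Rh+(R-I)\varphi(\bar y).\tag{7}$$
Since $\varphi$ starts at third order, (7) has a unique solution in formal power series in $h$ without constant term. Let $\mathcal D_k(R)=\nabla^{k-1}\bar m(0)$. Then $\mathcal D_2=R$, and iterating the chain rule gives, for $k\ge3$,
$$\mathcal D_k(R)=\sum_\tau\kappa(\tau)D_\tau.\tag{8}$$
Here $\tau$ ranges over the trees with leaves $1,\dots,k$ whose inner vertices have even degree at least four.

To obtain the entry $(i_1,\dots,i_k)$ of $D_\tau$, give leaf $a$ the label $i_a$. Put the matrix $R$ on each leaf edge and $R-I$ on each inner edge, and sum the product of their entries over all labels of the inner vertices. The weight $\kappa(\tau)$ contains a factor $\kappa_d=\tanh^{(d-1)}(0)$ for each inner vertex of degree $d$. For even $d$ these are signed tangent numbers and do not vanish.

**Proposition 3.** *In every admissible system, for fixed $j\ge1$ and $k\ge2$,*
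$$\|\nabla^jy_l\|\prec1,\qquad\|\nabla^kF\|\prec N^{1/2},\qquad\|\nabla^kF-\mathcal D_k(R)\|\prec N^{1/4}.\tag{9}$$
*Moreover, $\|\mathcal D_k(R)-\mathcal D_k(R')\|\le C\|R-R'\|$ for symmetric matrices of bounded operator norm.*

For $k=2$ and zero field, sharper results are proved in [15, 16]. Decay bounds for two- and three-point functions at $\beta^2<\ln2$ are proved in [17]. We need the explicit form (8) at every order and for all $\beta<1$. The proof, in Appendix B, writes the TAP equations with an exact remainder and improves crude bounds at all orders simultaneously.

## 5. Cavity approach II: effective interactions

Let $r$ be the smallest even integer with $r\delta>1$, and set
$$p=r+1,\qquad k=2p,\qquad n=\lfloor N^{(\delta+1/r)/2}\rfloor .$$
Then $p$ is odd, $k\le2/\delta+6$, and
$$M\ge N^k,\qquad n^r\ge N^{1+c},\qquad kn\le N^{\delta-c}\le\sqrt N.\tag{10}$$
Choose disjoint groups $V_1,\dots,V_k\subset\mathcal V$ of $n$ spins each, uniformly at random, and condition on this choice. We call these spins *probes*. Let $\mathcal W$ be the set of all other spins, visible or hidden. In Sections 5–8 and Appendix C, $R=\varrho(J_{\mathcal W})$ and the diagrams refer to the subsystem $\mathcal W$.

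The matrices $G_a=(nv)^{-1/2}(J_{il})_{i\in V_a,l\in\mathcal W}$ have independent Gaussian entries of variance $1/n$ and are independent of $R$. With $\chi=1/(1-\beta^2)$, define
$$T_\tau=\chi^{-k/2}(G_1\otimes\dots\otimes G_k)D_\tau,\qquad z_l^a=\chi^{-1/2}G_aRe_l\quad(l\in\mathcal W).$$
Their empirical counterparts are
$$\hat T=(\chi nv)^{-k/2}(\hat\Theta_S)_{S\in V_1\times\dots\times V_k},\qquad\hat z_l^a=(\chi nv)^{-1/2}(\hat C_{li})_{i\in V_a},$$
where $\hat C$ is the empirical correlation matrix. For hidden $l$, the vector $\hat z^a_l$ is defined from the complete configurations and is used only in the analysis.

**Lemma 4.** *We have $\hat T\approx\sum_\tau\kappa(\tau)T_\tau$, and $(\hat z^a_l)_{l\in\mathcal W}\approx(z^a_l)_{l\in\mathcal W}$ for each $a$.*

*Proof.* Fix $S$ and condition on the couplings of the system without $S$. By (3), $\Theta_S$ is odd in each $g_a$. Its Hermite expansion therefore starts at degree $k$. The part of that degree is the multilinear form in $g_1,\dots,g_k$ with coefficient tensor $\mathbb E_h\nabla^kF^S(h)$, where $h$ has coordinates of variance $kv$. By (6) and (9), the rest is $\prec v^{(k+1)/2}N^{1/2}\le N^{-k/2}$.

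By (9), the coefficient tensor is within $\prec N^{1/4}$ of $\mathcal D_k(R^S)$, where $R^S$ belongs to the system without $S$. Now set all couplings of the remaining probes to zero. This changes the coupling matrix, and hence $R^S$ and $\mathcal D_k(R^S)$, by $\prec\sqrt n\le N^{1/4}$. The decoupled probes contribute at most $kn$ bounded diagonal entries. The coefficient tensor is thus within $\prec N^{1/4}$ of $\mathcal D_k(R)$, extended by zero. The difference is independent of the $g_a$, so
$$\mathbb E\big(\Theta_S-\mathcal D_k(R)[g_1,\dots,g_k]\big)^2\prec N^{1/2-k}.$$
After normalising and summing over the $n^k$ sets $S$, the mean squared error is $\prec N^{1/2}$.

For the sampling error, note that $P(\sigma_S=s|J)$ is proportional to $e^{H(s)}\langle e^{\sum_a s_ag_a\cdot\sigma}\rangle$. Here $H(s)$ is the interaction inside $S$, and the average is over the system without $S$ at zero field. This average is at least $1$ by symmetry, and its moments are bounded by Jensen's inequality. Hence $1/P(\sigma_S=s|J)\prec1$. By Hoeffding's inequality, with probability at least $1-1/N$, all $|\hat\Theta_S-\Theta_S|$ are at most $N^\epsilon M^{-1/2}\le N^{\epsilon-k/2}$. This changes $\hat T$ by at most $CN^\epsilon$, which proves the first claim.

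For a single probe $i$ with coupling vector $g$, spin-flip symmetry gives $(\langle\sigma_l\sigma_i\rangle)_{l\neq i}=\nabla F^{\{i\}}(g)$. This is odd in $g$, and the same argument gives
$$\mathbb E\sum_{l\in\mathcal W}\big(\langle\sigma_l\sigma_i\rangle-(Rg)_l\big)^2\prec N^{-1/2}.$$
Sampling adds at most $N/M$. Normalising and summing over $i\in V_a$ again gives a mean squared error $\prec N^{1/2}$. ∎

## 6. Isolating the star diagram

The tree with one inner vertex, the *star*, gives
$$T_\star=\sum_{l\in\mathcal W}z_l^1\otimes\dots\otimes z_l^k,$$
with one term for each spin. The other trees are not small corrections to it. We remove them by reshaping the tensor and truncating its rank, in the spirit of spectral methods for overcomplete tensors [18, 19].

For $A\subset\{1,\dots,k\}$, let $X^A$ be the tensor $X$ written as a matrix whose rows are indexed by the modes in $A$. Call $\tau$ *$A$-mixed* if it has an inner edge with leaves from both $A$ and $A^c$ on each side. Let $U_A$ be the matrix with columns $\bigotimes_{a\in A}z_l^a$, $l\in\mathcal W$. We write $\|X\|_4$ for the $\ell_4$ norm of the singular values, so that $\|XY\|\le\|X\|_4\|Y\|_4$.

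**Lemma 5.** *Let $r\le|A|\le k-r$.*

*(a) We have $\|T_\tau^A\|_4\prec N^{1/4}$. If $\tau$ is $A$-mixed, then $\|T^A_\tau\|_4\prec N^{1/4-c}$. Otherwise $T_\tau^A$ has rank at most $N$.*

*(b) We have $|z_l^a\cdot z_j^a-\delta_{lj}|\prec n^{-1/2}$. There is a matrix $O_A$ with orthonormal columns such that $\|U_A-O_A\|\prec N^{1/2-c}$ and $\|U_A-O_A\|_4\prec N^{1/4-c}$.*

*(c) With probability at least $1-N^{-c}$, the unit vectors $\gamma_l=z_l^p/\|z_l^p\|$ satisfy $\sum_i|\gamma_l(i)\gamma_j(i)|\le3/4$ for all $l\ne j$.*

The proof is in Appendix C. By (b), $\|U_A\|_4\prec N^{1/4}$, and
$$U_AXU_{A^c}^\top\approx O_AXO_{A^c}^\top\qquad\text{whenever }\|X\|_{\rm op}\le C.\tag{11}$$

Let $K_0$ be the number of trees in (8). Start from $\hat T$. For each $A$ of size $p$ in turn, replace the current tensor $X$ by the best approximation of $X^A$ of rank at most $K_0N$.

Suppose that before such a step $X\approx\sum\kappa(\tau)T_\tau$, summed over some set of trees. Then $X^A=L+E_1+E_2$, where:

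- $L$ collects the trees that are not $A$-mixed, and has rank at most $K_0N$;
- $E_1$ collects the $A$-mixed trees, so $\|E_1\|_4\prec N^{1/4-c}$;
- $E_2\approx0$.

The best approximation $\hat L$ is at least as close to $X^A$ as $L$ is. Therefore
$$\|\hat L-L\|^2\le2\langle\hat L-L,E_1+E_2\rangle\le2\|\hat L-L\|\big((2K_0N)^{1/4}\|E_1\|_4+\|E_2\|\big),$$
and $\hat L\approx L$. The step removes exactly the $A$-mixed trees.

Every tree other than the star has an inner edge, with at least three leaves on each side. It is therefore $A$-mixed for some $A$ of size $p$. Dividing the final tensor by $\kappa_k$, we obtain $\hat\Xi\approx T_\star$.

## 7. Separating the hidden spins

From now on, fix $A_0=\{1,\dots,r\}$, $A=\{1,\dots,p\}$ and $B=\{p+1,\dots,k\}$. Let $\alpha_l$ and $b_l$ be the columns of $O_{A_0}$ and $O_B$. By Lemma 5(b), $O_A\approx U_A\approx(\alpha_l\otimes\gamma_l)_l$. Together with (11), this gives
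$$\hat\Xi\approx\Xi:=\sum_l\alpha_l\otimes\gamma_l\otimes b_l,\qquad\Xi^A\approx O_AO_B^\top .$$

As in [20], we clip the singular values of $\hat\Xi^{A_0}$ at $1$, and then those of $\hat\Xi^B$. Each clipping is the projection onto a convex set containing $\Xi$, so still $\hat\Xi\approx\Xi$. The second clipping multiplies the modes $B$ by a contraction and so preserves the first bound.

For $i\in V_p$, let $\hat\Xi_i$ and $\Xi_i=\sum_l\gamma_l(i)b_l\alpha_l^\top$ be the slices along mode $p$. Then
$$\sum_i\hat\Xi_i^\top\hat\Xi_i\preceq I,\qquad\sum_i\hat\Xi_i\hat\Xi_i^\top\preceq I,\tag{12}$$
and the same holds for the $\Xi_i$.

The error $\hat\Xi-\Xi$ may be much larger than a single term of $\Xi$, so we need a very stable decomposition. We take long random products of slices. The idea comes from repeated quantum non-demolition measurements, which drive a state to one pointer state [21].

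**Products of slices.** Let $\ell=O(\ln N)$ be the smallest odd integer with $N^2(3/4)^\ell\le1/2$. For a word $w=(i_1,\dots,i_\ell)$ in $V_p$, put
$$\Gamma_w=\Xi_{i_\ell}\Xi_{i_{\ell-1}}^\top\cdots\Xi_{i_2}^\top\Xi_{i_1}=\sum_l\gamma_l(w)\,b_l\alpha_l^\top,\qquad\gamma_l(w)=\prod_{u=1}^\ell\gamma_l(i_u),$$
and define $\hat\Gamma_w$ in the same way. Replace the factors one at a time, and sum over the other letters from the outside inwards using (12). This gives
$$\sum_w\|\hat\Gamma_w-\Gamma_w\|^2\le\ell^2\|\hat\Xi-\Xi\|^2 .$$

Let $l(w)$ maximise $|\gamma_l(w)|$, and let $\Gamma^0_w$ be the corresponding term of $\Gamma_w$. By Lemma 5(c),
$$\sum_w\sum_{l\ne l(w)}\gamma_l(w)^2\le\sum_{l\ne j}\sum_w|\gamma_l(w)\gamma_j(w)|\le N^2(3/4)^\ell\le\tfrac12 .$$
Also $\sum_w\gamma_l(w)^2=1$ for each $l$. Hence, for $\eta=N^{-c}$ with $c$ small enough, with probability at least $1-N^{-c}$,
$$\sum_w\|\hat\Gamma_w-\Gamma_w^0\|^2\le\eta^4N,\qquad\sum_{w:\,l(w)=l}\|\Gamma_w^0\|^2\ge\tfrac12\quad\text{for all }l.\tag{13}$$

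Call $w$ *good* if $\|\hat\Gamma_w-\Gamma^0_w\|<\eta\|\Gamma_w^0\|$, and *bad* otherwise. For good $w$, the matrix $\hat\Gamma_w/\|\hat\Gamma_w\|$ is within $2\eta$ of $\pm b_{l(w)}\alpha_{l(w)}^\top$. By (13),
$$\sum_{w\text{ bad}}\|\Gamma^0_w\|^2\le\eta^2N,\qquad\sum_{w\text{ bad}}\|\hat\Gamma_w\|^2\le4\eta^2N .$$
So for all but $4\eta^2N$ labels $l$, the good words with $l(w)=l$ satisfy $\sum\|\hat\Gamma_w\|^2\ge(1-\eta)^2/4\ge1/5$. Call these labels *heavy*.

**Sampling.** Choose the first letter $i$ with probability $\|\hat\Xi_i\|^2/(2N)$. Choose each further letter with probability equal to the squared norm of the extended product divided by that of the current product. By $\|\hat\Xi\|^2\le 2N$ and (12), these probabilities sum to at most one at each step. With the remaining probability, abandon the run. The word $w$ is then produced with probability $\|\hat\Gamma_w\|^2/(2N)$, and we output $\hat\Gamma_w/\|\hat\Gamma_w\|$.

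Make $N^2$ independent runs. By the Chernoff and Markov inequalities, with probability $1-O(\eta)$ every heavy label receives at least $N/20$ good outputs, and there are at most $\eta N^2$ bad outputs.

**Clustering.** Measure distances up to sign. While some remaining output has at least $N/20$ remaining outputs within $4\eta$, select it and delete all outputs within $1/2$ of it.

A selected output *represents* $l$ if it is within $6\eta$ of $\pm b_l\alpha_l^\top$. No label is represented twice. A selection that represents no label has only bad outputs within $4\eta$, so there are at most $20\eta N$ such selections.

At termination, some good output of each heavy label has been deleted. Distinct matrices $b_l\alpha_l^\top$ are $\sqrt2$ apart, so each selection deletes good outputs of at most one label. For a representative, that label is its own. Thus all but $O(\eta N)$ labels are represented.

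Take the leading left singular vectors of the selected outputs. For a representative of $l$, this vector is within $O(\eta)$ of $\pm b_l$. Cut the list, or pad it with zeros, to get $|\mathcal W|$ columns. Clip the singular values of the resulting matrix at $1$, call it $\hat O_B$, and put $\hat O_A=\hat\Xi^A\hat O_B$. For some signed permutation $\Pi$,
$$\hat O_B\approx O_B\Pi,\qquad\hat O_A\approx O_A\Pi,\qquad\|\hat O_A\|_{\rm op},\ \|\hat O_B\|_{\rm op}\le1.\tag{14}$$
The second relation follows from the first. We may therefore choose $\Pi$ uniformly among the minimisers of $\|\hat O_B-U_B\Pi\|$. Define $\pi$ and $s$ on $\mathcal W$ by $\Pi_{i,\pi(i)}=s_i$.

## 8. Reconstruction error for the mean field estimator

We return to the unfiltered tensor and form $X=\hat O_A^\top\hat T^A\hat O_B$. The errors in (14) have bounded operator norm, and $\|E\|_4^2\le\|E\|_{\rm op}\|E\|$. Lemmas 4 and 5(a) therefore give
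$$\Pi X\Pi^\top\approx\sum_\tau\kappa(\tau)\,O_A^\top T_\tau^AO_B.\tag{15}$$

Suppose that the leaves in $A$ are not all attached to the same inner vertex of $\tau$. Root $\tau$ at a leaf in $B$. Let $a_1\in A$ have maximal depth, and let $u$ be its parent. Some $a_2\in A$ is not attached to $u$, and by maximality it does not lie below $u$. Let $a_3\ne a_1$ be any other leaf below $u$.

Choose $A'=A\setminus\{a\}$, of size $r$, containing $a_1$ and $a_2$ but not $a_3$. The edge above $u$ shows that $\tau$ is $A'$-mixed. By Cauchy–Schwarz in mode $a$,
$$\|U_A^\top T^A_\tau\|\le\max_l\|z^a_l\|\;\|U_{A'}^\top T_\tau^{A'}\|\le\max_l\|z^a_l\|\;\|U_{A'}\|_4\|T^{A'}_\tau\|_4\prec N^{1/2-c}.$$
Also $(O_A-U_A)^\top T_\tau^A\approx0$ by Lemma 5. So $\tau$ is negligible in (15). The same argument applies with $A$ and $B$ exchanged.

Only two trees remain. One is the star. The other has two adjacent inner vertices of degree $p+1$, carrying the leaves $A$ and $B$ respectively. It occurs in (8) because $p$ is odd, and for it $T^A_\tau=U_A(R-I)U_B^\top$. By (11),
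$$\Pi X\Pi^\top\approx\kappa_kI+\kappa_{p+1}^2(R-I).\tag{16}$$
We have thus measured the correlation matrix of spins that were never observed:
$$\hat R:=I+\kappa_{p+1}^{-2}\big(\tfrac12(X+X^\top)-\kappa_kI\big)\approx\Pi^\top R\,\Pi .$$

Now apply the mean field estimator. The function $f(x)=1/\max(x,1/4)$ is Lipschitz, and $f(R)=\lambda-J_{\mathcal W}$ on $\Omega$. Let $\hat J$ be the off-diagonal part of $-f(\hat R)$, with entries clipped to $\pm N^{-1/2}\ln N$. All true couplings lie in this range with probability at least $1-1/N$, so $\Pi\hat J\Pi^\top\approx J_{\mathcal W}$.

If a step of the algorithm cannot be carried out, which happens only on the exceptional events above, we set $\hat J$ and $\hat O_B$ to zero. The clipping controls the error on these events, and so
$$\mathbb E\|\Pi\hat J\Pi^\top-J_{\mathcal W}\|^2\le N^{1-c}.\tag{17}$$

To locate a spin $i\in\mathcal W$, let $\hat u_i=\bigotimes_{a\in B}\hat z_i^a$. Let $\hat\pi(i)$ and $\hat s_i$ be the position and sign of the entry of $\hat O_B^\top\hat u_i$ of largest modulus. By Lemmas 4 and 5(b) and by (14), with probability at least $1-N^{-c}$, all but $N^{1-c}$ spins $i$ satisfy
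$$\|\hat u_i-b_i\|\le\tfrac15,\qquad\|\hat O_B^\top b_i-s_ie_{\pi(i)}\|\le\tfrac15 .$$
For these spins, $(\hat\pi(i),\hat s_i)=(\pi(i),s_i)$. For visible $i$, the rule uses only the data.

*Proof of Theorem 1.* Relabelling $\mathcal W$ preserves the joint law of the teacher and the complete configurations. It does not affect $\hat O_B$ or $\hat J$, which are computed from the probes alone, and our choice of $\Pi$ is equivariant. Hence all pairs in $\mathcal W$ have the same mean squared error, and all spins in $\mathcal W$ have the same probability of being located wrongly. With (17), this proves (5) on $\mathcal W$.

Pad $\hat J$ with a zero row and column for each probe, and assign these rows to the probes. A given spin is a probe with probability at most $kn/|\mathcal V|\le N^{-c}$, independently of $J$. So (5) holds for all spins.

Finally, $n^k\le N^5$. Computing the empirical statistics costs $MN^{O(1)}$ operations. All later steps are matrix products, spectral decompositions and comparisons, costing $N^{O(1)}$ in total. ∎

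## 9. The minimal number of observations

We prove Theorem 2 by showing that few observations reveal only the low-order interactions, and that there are too few of these to determine $J$. The information bound is of the type used in [22]. In this section the visible spins are $1,\dots,n$, with $n\le N^\delta$. Let $d$ be the largest integer with $d\delta<2$, so that $d\ge2/\delta-1$.

Fix $i\le n$ and values $s$ of the first $i-1$ spins. The remaining spins form an admissible system with fields $h_l=\sum_{j<i}J_{lj}s_j$. Their variance $(i-1)v\le n/N$ does not depend on $s$. The conditional law of $\sigma_i$ is proportional to $e^{\sigma_iy_i(h)}$.

Let $y_i^0$ be the part of degree less than $d$ in the Hermite expansion of $y_i$ in $h$. By (6) and (9),
$$|y_i-y_i^0|\prec(n/N)^{d/2}\qquad\text{for each }s.\tag{18}$$
As a function of $s$, $y_i^0$ is a polynomial of degree less than $d$. Collect the coefficients of the multilinear forms of these polynomials, for all $i$, in a vector $\theta(J)$ of dimension $D\le Cn^d$. By Parseval's identity, $\mathbb E\|\theta\|^2\le N^C$.

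Let $\tilde\theta$ be $\theta$ plus independent Gaussian noise of variance $1/(MD)$ in each coordinate. The capacity bound for the Gaussian channel gives
$$I(J;\tilde\theta)\le CD\ln N=o(N^2).$$

Let $P_J$ be the law of the visible spins. Let $\tilde P$ be the law whose successive conditional fields are the polynomials with coefficients $\tilde\theta$. The relative entropy between two spins in fields $y$ and $\tilde y$ is at most $(y-\tilde y)^2/2$. By the chain rule,
$$I(J;\text{data}\,|\,\tilde\theta)\le M\,\mathbb E\,\mathrm{KL}(P_J\|\tilde P)\le1+M\sum_{i\le n}\sum_s\mathbb E\big[P_J(s)(y_i-y_i^0)^2\big].$$

Write $P_J(s)=2^{1-i}Y_s/Y$. Here $Y=Z/\mathbb EZ$, and $Y_s$ is the corresponding ratio with the first $i-1$ spins fixed to $s$. By Appendix A, $\|1/Y\|_{L^4}\le C$. The couplings among the fixed spins contribute an independent log-normal factor to $Y_s$, so Appendix A also gives $\mathbb EY_s^2\le Ce^{vn^2/2}\le C$. Hölder's inequality and (18) now give
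$$I(J;\text{data}\,|\,\tilde\theta)\prec1+Mn(n/N)^d\le1+N^{1+\delta}.$$
Hence $I(J;\text{data})=o(N^2)$.

Revealing the minimiser $\Pi$ in (4) adds at most $\ln(2^NN!)=o(N^2)$ to this information. So $I(J;\Pi\hat J\Pi^\top)=o(N^2)$. The rate–distortion bound for $\binom N2$ independent Gaussians says that information $I$ leaves a mean squared error of at least $v\exp\big(-2I/\binom N2\big)$ per coupling. Thus $\varepsilon\ge1-o(1)$. ∎

## 10. Discussion and outlook

In the paramagnetic phase of the SK model, equilibrium data from any power-law number of spins determine the whole network. The cost, in both data and computation, is $N^{2/\delta+O(1)}$. The exponent has a simple interpretation. The visible spins have about $N^{k\delta}$ interactions of order $k$, so one must reach $k\simeq2/\delta$ to account for $N^2$ couplings. Interactions of this order have size $N^{(1-k)/2}$, and resolving them takes about $N^{k-1}$ observations.

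This also bears on the tests against multi-spin interactions suggested in [2]. With hidden spins, a purely pairwise teacher produces such interactions at every even order, with the structure given by Lemma 4.

The result has limitations. The exponents are too large for practical use, and $\beta$ and $N$ are assumed known. The guarantee holds for each coupling in mean square, not for all couplings simultaneously. We have also not determined the additive constant in the exponent.

It would be interesting to find the learning curve when a fixed fraction of the spins is hidden and $M$ is proportional to $N$. Another question is whether the method extends to external fields and to the Wishart teachers of [2]. The spin-glass phase needs new ideas, because the overlap estimate on which our cavity argument is based fails there.

## Appendix A. Overlap estimates

We show that, in an admissible system, $Y=Z/\mathbb EZ$ satisfies $\mathbb EY^2\le C$ and $\mathbb EY^{-q}\le C_q$ for all $q>0$, and that
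$$\|\nabla^jF\|\prec N^{j/4}\qquad(j\ge1).\tag{A.1}$$
The argument is Talagrand's [23, Chapter 11], with a weak field added.

For two replicas put $x=\sigma\cdot\sigma'/\sqrt N$. The covariance of their energies is at most $\beta^2x^2/2+K|x|$. For uniform spins, $x$ is sub-Gaussian with variance proxy $1$. With $c_0=(1-\beta^2)/4$, it follows that
$$\mathbb E\big[Y^2\langle e^{c_0x^2}\rangle\big]\le C.$$
By the Paley–Zygmund and Markov inequalities, the event $\mathcal E=\{Y\ge1/2,\ \langle x^2\rangle\le C'\}$ has probability bounded below if $C'$ is large.

The function $\ln Y$ is convex in the standard Gaussian vector $\xi$ that generates $J$ and $h$. Its squared gradient is the Gibbs average of the covariance above, which is bounded on $\mathcal E$. Hence
$$\ln Y\ge-\ln2-C\,\mathrm{dist}(\xi,\mathcal E).$$
Gaussian concentration of this distance gives all negative moments of $Y$.

By Cauchy–Schwarz,
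$$\mathbb E\langle e^{c_0x^2/2}\rangle\le\big(\mathbb E[Y^2\langle e^{c_0x^2}\rangle]\ \mathbb EY^{-2}\big)^{1/2}\le C.$$
Therefore $\|\langle\sigma^{\otimes j}\rangle\|^2=N^{j/2}\langle x^j\rangle\prec N^{j/2}$. Cumulants are finite sums of tensor products of moments, which gives (A.1).

## Appendix B. Details of the cavity calculation

We prove Proposition 3. Write $|f|_j=\|\nabla^jf\|$ and $\Lambda_j=N^{-1/2}\|\nabla^jm\|$. By (A.1), $\Lambda_j\prec N^{(j-1)/4}$ for all $j\ge0$.

**An exact identity.** Remove spin $l$ and let $g$ be its vector of couplings. Put $f(g)=F^{\{l\}}(h+g)$ and $f_{\rm odd}(g)=(f(g)-f(-g))/2$, and define
$$m^\pm=\nabla F^{\{l\}}(h\pm g),\qquad Q^\pm=v\|m^\pm\|^2,\qquad e^\pm=(\mathcal Lf-f_{\rm odd})(\pm g).$$
Conditioning on $\sigma_l$ gives
$$y_l=h_l+f_{\rm odd}(g),\qquad(Jm)_l=\sum_\pm\frac{1\pm m_l}2\,g\cdot m^\pm .$$
Since $\sigma_j^2=1$, we have $v\Delta f(\pm g)=v(N'-1)-Q^\pm$. The definition of $e^\pm$ then says
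$$g\cdot m^\pm=y_l-h_l\pm\big(v(N'-1)-Q^\pm+e^\pm\big).$$
Using $y_l=m_l-\varphi(y_l)$, we obtain, identically in $h$,
$$(\lambda-J)m=h+\varphi(y)+\rho,\tag{B.1}$$
where
$$\rho_l=\big(\beta^2-v(N'-1)\big)m_l+\sum_\pm\frac{m_l\pm1}2\,(Q^\pm-e^\pm).$$
The first coefficient in $\rho_l$ is $O(N^{-1/2})$.

The systems without $l$ in the fields $h\pm g$ are admissible with constant $K+1$. Denote their norms by $\Lambda'_j$. The terms of degree at most one cancel in $\mathcal Lf-f_{\rm odd}$. Applying (6) in the variable $g$ to the $j$-th derivative of $f$ in $h$ gives
$$\big\||y_l-h_l|_j\big\|_{L^q}\le C\|\Lambda'_j\|_{L^q},\qquad\big\||e^\pm|_j\big\|_{L^q}\le CN^{-1/2}\|\Lambda'_{j+1}\|_{L^q}.\tag{B.2}$$
Leibniz' rule and Cauchy–Schwarz give
$$|Q^\pm|_j\le C\sum_{a+b=j}\Lambda_a'\Lambda_b'.\tag{B.3}$$
In particular, $|y_l|,|m_l|\prec N^{-1/4}$ and $|e^\pm|,|Q^\pm|\prec N^{-1/2}$.

**Improving the bounds.** For integers $u\ge0$ and $j\ge1$, put $w_j(u)=N^{\max(0,\,j-1-u)/4}$. Each of
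$$N^{-1/4}w_j(u),\qquad N^{-1/2}w_{j+1}(u),\qquad w_a(u)w_b(u)\quad(a,b\ge1,\ a+b=j)\tag{B.4}$$
is at most $w_j(u+1)$. We show by induction on $u$ that $\Lambda_j\prec w_j(u)$ for all $j\ge1$ and all $K$. The case $u=0$ is (A.1).

Assume the claim for $u$. By (B.2), $|y_l|_j\prec w_j(u)$. For a smooth function $\psi$, the chain rule reads
$$\nabla^j\psi(y_l)=\sum_{\mathcal P}\psi^{(|\mathcal P|)}(y_l)\bigotimes_{b\in\mathcal P}\nabla^{|b|}y_l,\tag{B.5}$$
where $\mathcal P$ ranges over the partitions of $\{1,\dots,j\}$. All derivatives of positive order of $\tanh$ and $\varphi$ are bounded, and $|\varphi'(y_l)|\le y_l^2\prec N^{-1/2}$. By (B.4),
$$|m_l|_j\prec w_j(u),\qquad|\varphi(y_l)|_j\prec w_j(u+1).$$
By (B.2)–(B.4), $|e^\pm|_j$ and $|Q^\pm|_j$ are $\prec w_j(u+1)$. Leibniz' rule gives the same bound for $|\rho_l|_j$.

Differentiate (B.1) and multiply by $R$. This gives $\Lambda_j\prec w_j(u+1)$ on $\Omega$. The complement of $\Omega$ is negligible, since $\Lambda_j\le CN^{j/2}$ always. The induction is complete. Taking $u$ large, we find
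$$\Lambda_j,\ |y_l|_j,\ |m_l|_j\prec1,\qquad|e^\pm|_j\prec N^{-1/2}.$$
This proves the first two bounds in (9).

**The formal solution.** Regard $\nabla^j\bar y(0)$ and $\nabla^j\bar m(0)$ as matrices with rows indexed by $l$. By (7) and (B.5), they are built from lower derivatives by row-wise Kronecker products and multiplication by $R$ or $R-I$. A row-wise Kronecker product is a submatrix of the Kronecker product. By induction, these matrices have bounded operator norm, and hence bounded rows. Changing one factor at a time in the same recursion shows that they are Lipschitz in $R$ for the norm $\|\cdot\|$. This proves the last statement of the proposition.

**Comparison.** We show by induction on $j\ge1$, for all admissible systems, that $\nabla^jy$ and $\nabla^jm$ are within $\prec N^{1/4}$ of $\nabla^j\bar y(0)$ and $\nabla^j\bar m(0)$.

In (B.5) with $\psi=\varphi$, replace $\varphi^{(|\mathcal P|)}(y_l)$ by $\varphi^{(|\mathcal P|)}(0)$. This costs $\prec N^{-1/4}$ per row, and so $\prec N^{1/4}$ in total. Since $\varphi'(0)=0$, only derivatives of order less than $j$ remain. All their rows are $\prec1$, so replacing them by the formal derivatives costs another $\prec N^{1/4}$.

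It remains to show that $|\rho_l|_j\prec N^{-1/4}$, for which only $Q^\pm$ needs attention. Its derivatives of order at most $j$ are sums of terms $v(\nabla^am^\pm)^\top\nabla^bm^\pm$ with $a+b\le j$.

- If $a=0$ or $b=0$, the term is $\prec N^{-1/4}$, because $\Lambda'_0\prec N^{-1/4}$.
- Otherwise $a,b<j$. By induction, each factor is a matrix with at most $N$ rows and bounded operator norm, plus an error $\prec N^{1/4}$. The term is then $\prec vN^{1/2}\le N^{-1/2}$.

Thus $\|\nabla^j\rho\|\prec N^{1/4}$. On $\Omega$ we have $m=R(h+\varphi(y)+\rho)$ and $y=m-\varphi(y)$. Comparing with (7) completes the induction and proves the third bound in (9). ∎

## Appendix C. Norms of the diagrams

We prove Lemma 5.

**Entries of the resolvent.** We first show that
$$\max_{l,j}|(R-I)_{lj}|+\max_{l,j}|(R^2-\chi I)_{lj}|\prec N^{-1/4}.\tag{C.1}$$
Each entry of $R$ or $R^2$ is a $CN^{-1/2}$-Lipschitz function of standard Gaussians, so it is within $\prec N^{-1/2}$ of its mean. Off the diagonal, the mean vanishes by sign symmetry. On the diagonal, it is the integral of $\varrho$ or $\varrho^2$ against the expected spectral distribution. That distribution is within $O(N^{-1/4})$ of the semicircle law of variance $\beta^2$ in Kolmogorov distance [24]. The two semicircle integrals equal $1$ and $\chi$.

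**Diagrams before projection.** Let $\emptyset\ne A\ne\{1,\dots,k\}$. We use an orientation argument as in [25]. Orient a path from a leaf in $A$ to a leaf in $A^c$. While a visited vertex has an unoriented edge, continue along that edge to a leaf. Orient the new path away from this leaf if it is in $A$, and towards it otherwise.

Every inner vertex now has $a\ge1$ incoming and $b\ge1$ outgoing edges. It acts as the map $\sum_le_l^{\otimes b}(e_l^{\otimes a})^\top$, which has norm one. The edges act as $R$ or $R-I$. There are no cycles, so $(D_\tau^A)^\top$ is a product of such maps, tensored with identities. Hence $\|D_\tau^A\|_{\rm op}\le C$. Taking $|A|=1$ gives $\|D_\tau\|^2\le CN$.

If $\tau$ is $A$-mixed, cut an edge that shows this. Each half has leaves of both types and can be written as a product of the above kind. Interrupt each product just after the endpoint of the cut edge. Restoring the edge inserts, at this place in the tensor product of the halves, a diagonal matrix whose entries are entries of $R-I$. By (C.1), $\|D^A_\tau\|_{\rm op}\prec N^{-1/4}$.

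If $\tau$ is not $A$-mixed, every edge has a side whose leaves are all of one type. Direct the edge away from such a side, and leaf edges away from their leaves. Some inner vertex is a sink, and each of its branches has leaves of only one type. Fixing the label of this vertex leaves a matrix of rank at most one. So $D_\tau^A$, and hence $T_\tau^A$, has rank at most $N$.

**Projection.** The quantity $\|T^A_\tau\|_4^4$ is a contraction of four copies of $D_\tau$, with two factors $P=G_a^\top G_a$ in each mode $a$. We have
$$\mathbb E\,P_{ij}P_{i'j'}=\delta_{ij}\delta_{i'j'}+n^{-1}(\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'}).$$
The expectation over the $G_a$ is therefore a sum over ways of assigning one of the three pairings of the copies to each mode. There are three kinds of term.

- The term with no factor $1/n$ is $\|D^A_\tau\|_4^4\le CN\|D_\tau^A\|_{\rm op}^2$.
- If all modes carry the same pairing, the contraction is $\|D_\tau\|^4\le CN^2$. The leading pairings for $A$ and $A^c$ differ, so the weight is at most $n^{-r}$.
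- Every other term has weight at most $1/n$, and some pairing occupies a nonempty proper set $A'$ of modes. Contracting each of its two pairs of copies over $A'$ gives a tensor of norm at most $\|D_\tau^{A'}\|_{\rm op}\|D_\tau\|\le C\sqrt N$. The remaining contraction is an inner product of these two tensors, so it is at most $CN$.

Altogether,
$$\mathbb E_G\|T^A_\tau\|_4^4\le C\big(N\|D_\tau^A\|_{\rm op}^2+N/n+N^2/n^r\big).$$
All moments of a Gaussian polynomial of fixed degree are comparable. With (10), this proves (a).

**The vectors $z_l^a$.** Given $R$, the coordinate pairs of $(z_l^a,z_j^a)$ are independent centred Gaussian pairs, whose covariances are entries of $R^2/(\chi n)$. By (C.1) and $n\le\sqrt N$, we get $|z^a_l\cdot z^a_j-\delta_{lj}|\prec n^{-1/2}$. Hence
$$\|U_A^\top U_A-I\|^2\prec N/n+N^2/n^r\le N^{1-c}.$$
Let $O_A$ be an isometric polar factor of $U_A$, which exists because $n^r\ge N$. For each singular value $s$ of $U_A$, both $(s-1)^2$ and $(s-1)^4$ are at most $(s^2-1)^2$. This proves (b).

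Finally, by (C.1), Bernstein's inequality and a union bound, $\sum_i|z_l^p(i)z_j^p(i)|=2/\pi+o(1)$ for all $l\ne j$, with probability at least $1-N^{-c}$. Since $2/\pi<3/4$, this proves (c). ∎

## References

[1] H. C. Nguyen, R. Zecchina and J. Berg, Inverse statistical problems: from the inverse Ising problem to data science, arXiv:1702.01522.

[2] L. Bachschmid-Romano and M. Opper, A statistical physics approach to learning curves for the inverse Ising problem, arXiv:1705.05403.

[3] J. Berg, Statistical mechanics of the inverse Ising problem and the optimal objective function, arXiv:1611.04281.

[4] H. J. Kappen and F. B. Rodríguez, Efficient learning in Boltzmann machines using linear response theory, *Neural Comput.* **10** (1998).

[5] G. Chandrasekaran and A. Klivans, Learning the Sherrington–Kirkpatrick model even at low temperature, *STOC* (2025).

[6] D. H. Ackley, G. E. Hinton and T. J. Sejnowski, A learning algorithm for Boltzmann machines, *Cogn. Sci.* **9** (1985).

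[7] B. Dunn and Y. Roudi, Learning and inference in a nonequilibrium Ising model with hidden nodes, *Phys. Rev. E* **87** (2013).

[8] A. Anandkumar and R. Valluvan, Learning loopy graphical models with latent variables, *Ann. Statist.* **41** (2013).

[9] G. Bresler, F. Koehler and A. Moitra, Learning restricted Boltzmann machines via influence maximization, *STOC* (2019), arXiv:1805.10262.

[10] S. Goel, A. Klivans and F. Koehler, From Boltzmann machines to neural networks and back again, arXiv:2007.12815.

[11] S. V. Beentjes and A. Khamseh, Higher-order interactions in statistical physics and machine learning, arXiv:2006.06010.

[12] N. Bulso and Y. Roudi, Restricted Boltzmann machines as models of interacting variables, arXiv:2103.15917.

[13] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd edn, Springer (2006).

[14] D. J. Thouless, P. W. Anderson and R. G. Palmer, Solution of 'Solvable model of a spin glass', *Phil. Mag.* **35** (1977).

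[15] A. El Alaoui and J. Gaitonde, Bounds on the covariance matrix of the Sherrington–Kirkpatrick model, arXiv:2212.02445.

[16] C. Brennecke, A. Schertzer, C. Xu and H.-T. Yau, The two point function of the SK model without external field at high temperature, arXiv:2212.14476.

[17] A. Adhikari, C. Brennecke, P. von Soosten and H.-T. Yau, Dynamical approach to the TAP equations for the Sherrington–Kirkpatrick model, arXiv:2102.10178.

[18] L. De Lathauwer, J. Castaing and J.-F. Cardoso, Fourth-order cumulant-based blind identification of underdetermined mixtures, *IEEE Trans. Signal Process.* **55** (2007).

[19] S. B. Hopkins, T. Schramm and J. Shi, A robust spectral algorithm for overcomplete tensor decomposition, *COLT* (2019), arXiv:2203.02790.

[20] T. Schramm and D. Steurer, Fast and robust tensor decomposition with applications to dictionary learning, *COLT* (2017).

[21] M. Bauer and D. Bernard, Convergence of repeated quantum nondemolition measurements and wave-function collapse, *Phys. Rev. A* **84** (2011).

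[22] Y. Yang and A. Barron, Information-theoretic determination of minimax rates of convergence, *Ann. Statist.* **27** (1999).

[23] M. Talagrand, *Mean Field Models for Spin Glasses*, vol. II, Springer (2011).

[24] Z. D. Bai, Convergence rate of expected spectral distributions of large random matrices. Part I. Wigner matrices, *Ann. Probab.* **21** (1993).

[25] J. A. Mingo and R. Speicher, Sharp bounds for sums associated to graphs of matrices, *J. Funct. Anal.* **262** (2012).
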